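\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}

\title{The output distribution of $LULU$-smoothers on images:\\ a critical quantile and polynomial rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The smoother $C_n=L_nU_n\cdots L_1U_1$ deletes from an image all pulses of at most $n$ pixels. We study its output distribution as $n\to\infty$ when the pixels are independent and identically distributed. On the square grid (4 neighbours) the distribution transfer of $C_n$ tends to a single jump at a critical level $p_*$. For uniform noise the standard deviation of the output then lies between $cn^{-1/2+\alpha}$ and $Cn^{-\alpha}$, for some $\alpha>0$. On the hexagonal grid it equals $n^{-3/8+o(1)}$. With 8 neighbours, and in dimension three or more, it is bounded away from zero over all $LULU$-operators.
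\end{abstract}

\section{Introduction}

The $LULU$-operators $L_n$ and $U_n$ were designed for sequences \cite{Rohwer} and later carried over to images \cite{AP}, where they coincide with the area openings and closings of Mathematical Morphology \cite{Vincent}. Applying them with $n=1,2,3,\dots$ splits an image into pulses of increasing size. This is the discrete pulse transform. Noise is removed by discarding the pulses of at most $n$ pixels, and what remains is the output of
\[
C_n=L_nU_nL_{n-1}U_{n-1}\cdots L_1U_1
\]
or of its dual $F_n=U_nL_n\cdots U_1L_1$.

Let the input $X$ consist of independent random variables with a common distribution function $F_X$. Each output value of a $LULU$-operator $S$ then has distribution function $\phi_S\circ F_X$, where the polynomial $\phi_S$ is the \emph{distribution transfer} of $S$. For sequences, Anguelov, Butler, Rohwer and Wild \cite{ABRW} gave a recursion for $\phi_{C_n}$ and used it for $n\le 6$ to compare $C_n$ with the median. They regarded the standard deviation of the output as largely out of reach beyond small windows. For images, the behaviour of the transform on noise has been examined experimentally \cite{AP}, and a single area filter has been analysed for sparse impulse noise \cite{CDY}. As far as we know, two basic questions have remained open.

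1. Does $C_n$ remove the noise from an image at all? That is, does $\phi_{C_n}$ tend to a step function, so that pure noise is turned into a constant?

2. If so, how fast, and how does the rate compare with the rate $n^{-1/2}$ of the median of $2n+1$ pixels?

The answer to the first question depends on which pixels count as neighbours. With 8 neighbours, and in dimension $d\ge3$, it is negative for a simple reason (Theorem \ref{fail}). Our main result, Theorem \ref{main}, is that it is positive on the square grid with 4 neighbours. There is a number $p_*$ such that $\phi_{C_n}(p)$ tends to $0$ for $p<p_*$ and to $1$ for $p>p_*$. Consequently $C_nX$ converges almost surely to the $p_*$-quantile of $F_X$, provided this quantile is unique. This is the delicate case. For a whole interval of levels, roughly $0.41<p<0.59$, neither the low nor the high pixels of the input form an infinite cluster, and the outcome is decided by the smoother itself.

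As to the second question, let $\sigma_n$ be the standard deviation of an output value of $C_n$ for noise that is uniform on $[0,1]$. We prove that for some $\alpha,c,C>0$
\begin{align*}
cn^{-1/2+\alpha}\le\sigma_n&\le Cn^{-\alpha}&&\text{on the square grid (Corollary \ref{cor})},\\
\sigma_n&=n^{-3/8+o(1)}&&\text{on the hexagonal grid (Theorem \ref{hex})}.
\end{align*}
On both grids the noise thus decays like a power of $n$, and on both $C_n$ falls behind the median by a power of $n$.

Section 2 rewrites $C_n$ as a process that recolours small clusters. Section 3 contains the negative result and the order of robustness. Section 4 is the core of the paper. It shows that when crossings are possible at all scales, a square is with positive probability overwritten by its surroundings, so that $C_n$ can be evaluated from a small fraction of its input. In Section 5 this is applied to the two planar grids. Section 6 discusses related work.

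\section{The basics of the $LULU$ theory on grids}

A {\bf grid} is $\Z^d$, $d\ge2$, with a symmetric, translation invariant neighbour relation in which each pixel has finitely many neighbours, among them its $2d$ nearest ones. On $\Z^2$ the {\bf square grid} has only these four. The {\bf hexagonal grid} also has the neighbours $i\pm(1,1)$ of $i$; as a graph it is the triangular lattice. These two are the {\bf planar grids}. Adding $i\pm(1,-1)$ as well gives the {\bf 8-grid}. Following \cite{AP}, put
\[
(L_nx)_i=\max_V\min_{j\in V}x_j,\qquad (U_nx)_i=\min_V\max_{j\in V}x_j,
\]
where $V$ ranges over the connected sets of $n+1$ pixels that contain $i$. A {\bf $LULU$-operator} is a finite composition of such operators.

Fix a level $y$. Call $i$ {\bf black} if $x_i\le y$ and {\bf white} otherwise. We identify a colouring with its set $\omega$ of black pixels. A {\bf cluster} is a maximal connected set of one colour. Directly from the definitions, $U_k$ whitens the black clusters of at most $k$ pixels, and $L_k$ blackens the white clusters of at most $k$ pixels. We call $U_k$ step $2k-1$ and $L_k$ step $2k$; together they form {\bf round} $k$. Let $S_t\omega$ be the black set at time $t$, that is, after $t$ steps. The map $S_t$ is increasing. If under $P_p$ the pixels are independently black with probability $p$, then
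\[
\phi_n(p):=\phi_{C_n}(p)=P_p(0\in S_{2n}\omega).
\]
None of our lemmas uses the order of the two steps within a round. Hence each has a dual, with the colours exchanged.

An edge is {\bf flat} if its ends have the same colour, and {\bf black} if both are black.

\begin{lemma}\label{basic}
\begin{itemize}
\item[a)] A flat edge stays flat. The ends of an edge that is not flat at time $T$ have not changed colour up to time $T$.
\item[b)] From time $2k$ on, every cluster has more than $k$ pixels.
\item[c)] A connected set of more than $k$ pixels that is black at a time $t\le2k$ stays black until time $2k$.
\item[d)] If each edge of a connected subgraph is black at some time $\le T$, then all its edges are black at one common time $\le T$.
\end{itemize}
\end{lemma}
\begin{proof}
A step recolours whole clusters, and only clusters of one colour. This gives a). A recoloured cluster merges with an unchanged neighbour, so the least size of a cluster of a given colour never decreases. This gives b), and c) is clear. For d), choose such a time for each edge. At the latest of these times all the edges are flat and one of them is black.
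\end{proof}

The next lemma says that the two sides of a surviving boundary evolve separately. It is a close relative of the known fact that connected alternating sequential filters are strong filters \cite{SS}.

\begin{lemma}\label{cut}
Let $K$ be a union of black clusters of $S_T\omega$, and $H$ a union of white clusters of $S_T\omega$. Then
\begin{align}
S_T(\omega\cap K)&=K,\qquad S_T(\omega\cup H^c)=H^c,\label{cut1}\\
S_t(\omega\cup H)&=S_t\omega\cup H\qquad(t\le T).\label{cut2}
\end{align}
\end{lemma}
\begin{proof}
Let $W$ be one of $K^c$, $H^c$, $H$. We may assume that $W$ and $W^c$ are nonempty. Call the ends of the edges between $W$ and $W^c$ boundary pixels. These edges are not flat at time $T$. By Lemma \ref{basic}a), for $t<T$ every cluster of $S_t\omega$ lies in $W$ or in $W^c$, and step $t+1$ recolours no cluster containing a boundary pixel.

Let $\zeta_t$ be the colouring $S_t\omega$ with all of $W$ painted in one fixed colour. It suffices to show that step $t+1$ maps $\zeta_t$ to $\zeta_{t+1}$ for $t<T$. A cluster of $\zeta_t$ that avoids $W$ is a cluster of $S_t\omega$, and is treated alike in both colourings. A cluster $Z$ of $\zeta_t$ that meets $W$ contains a component of $W$. Take an edge leaving this component. One of its ends has the colour of the paint in $S_t\omega$, and $Z$ contains the cluster of that end in $S_t\omega$. So $Z$ is not recoloured. Finally, $Z\setminus W$ consists of clusters of $S_t\omega$ that contain boundary pixels, and these are not recoloured in $S_t\omega$ either.
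\end{proof}

In the plane we write $B_r(i)=\{j:\|j-i\|_\infty\le r\}$ and $B_r=B_r(0)$, and diameters refer to the same norm. The complement of a square $Q$ is infinite and connected. Therefore
\begin{equation}\label{box}
\omega\subseteq Q\quad\Longrightarrow\quad S_t\omega\subseteq Q\text{ for all }t,\ \text{ and }\ S_t\omega=\emptyset\text{ for }t\ge2|Q|.
\end{equation}
On a planar grid a white cluster cannot cross a black circuit. So Lemma \ref{basic}b) yields the {\bf filling rule}: if a circuit is black at a time $t\ge2k$ and encloses at most $k$ pixels, then these pixels are black at time $t$.

\section{Distribution transfer, percolation and robustness}

Let $\theta(p)$ be the $P_p$-probability that $0$ lies in an infinite black cluster of the input, and let $p_c=\inf\{p:\theta(p)>0\}$. An infinite cluster is never recoloured. Hence every $LULU$-operator $S$ satisfies
\begin{equation}\label{theta}
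\theta(p)\le\phi_S(p)\le1-\theta(1-p).
\end{equation}

\begin{theorem}\label{fail}
For the 8-grid, and for each grid of dimension $d\ge3$, there is $c>0$ such that
\[
\phi_S(\tfrac12-c)\ge c\quad\text{and}\quad\phi_S(\tfrac12+c)\le1-c
\]
for all $LULU$-operators $S$. In particular, for uniform noise the standard deviation of the output has a positive lower bound independent of $S$.
\end{theorem}
\begin{proof}
We have $p_c<\frac12$, by \cite{Higuchi,Russo} for the 8-grid and by \cite{CR} for $d\ge3$. Apply (\ref{theta}), and note that for uniform noise $\phi_S$ is the output distribution itself.
\end{proof}

From now on the grid is planar. In \cite{ABRW} the {\bf lower} and {\bf upper orders of robustness} of $S$ are read off as the multiplicities of the root $0$ of $\phi_S$ and of the root $1$ of $\phi_S-1$. For the median of $2n+1$ pixels both equal $n+1$.

\begin{theorem}\label{robust}
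On the planar grids both orders of robustness of $C_n$ lie between $\sqrt n$ and $C\sqrt n$, for an absolute constant $C$.
\end{theorem}
\begin{proof}
The lower order is the least size of a set $\omega$ with $0\in S_{2n}\omega$. For finite such $\omega$ the cluster of $0$ at time $2n$ is finite and has more than $n$ pixels. So it meets more than $\sqrt n$ rows or more than $\sqrt n$ columns. Its last pixel in each of them lies in $\omega$, by Lemma \ref{basic}a).

Conversely, take $J\ge1$ with $4^{J-1}\le n\le4^J$ and put $Q_j=[0,2^j]^2$. Let $\omega$ consist, for $1\le j\le J$, of the pixels of $Q_j$ with a coordinate in $\{0,2^{j-1},2^j\}$. This set has $O(\sqrt n)$ pixels. It is connected and hence of one colour at all times. The square $Q_0$ is black at time $2$. If $Q_{j-1}$ is black at time $2\cdot4^{j-1}$, then so is $\omega$, and so is $Q_j$ by the filling rule. Then $Q_j$ stays black until time $2\cdot4^j$. By induction $0\in S_{2n}\omega$. The upper order is dual.
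\end{proof}

Theorem \ref{robust} concerns only the ends of $[0,1]$. On the square grid $p_c>\frac12$ \cite{Higuchi}, and (\ref{theta}) says nothing for $1-p_c<p<p_c$. The method of the next section covers this range.

\section{The output distribution in terms of crossing probabilities}

We use Harris' inequality, by which increasing events are positively correlated, and standard constructions of planar percolation \cite{Grimmett,KestenBook}. A {\bf scale} is one of the numbers $4,8,16,\dots$

\begin{definition}
Let $r$ be a scale. An edge $ij$ is {\bf $r$-black} if it is black in
\[
S_t\big(\omega\cap(B_{8r}(i)\cup B_{8r}(j))\big)
\]
for some $t\ge0$. Let $h_r(p)$ be the $P_p$-probability that $[0,4r]\times[0,r]$ is crossed from left to right by a path of $r$-black edges.
\end{definition}

Being $r$-black is an increasing event that depends only on the {\bf support} $B_{8r}(i)\cup B_{8r}(j)$. By (\ref{box}) the time $t$ is at most $2(18r)^2$. By monotonicity, the edge is also black at time $t$ for every input containing the part of $\omega$ in the support. Different edges may be black at different times, and Lemma \ref{basic}d) is what allows us to combine them. By the symmetry that exchanges the coordinates, $h_r(p)$ also applies to vertical rectangles.

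\subsection{Crossings of high probability}

\begin{lemma}\label{super}
There are absolute constants $\eps_1,c,C>0$ such that $h_r(p)\ge1-\eps_1$ implies
\[
1-\phi_n(p)\le Ce^{-c\sqrt n/r}\qquad\text{for all }n.
\]
\end{lemma}
\begin{proof}
Call a site $z\in\Z^2$ good if $B_{2r}(rz)$ contains an $r$-black circuit surrounding $B_{r-1}(rz)$, and bad otherwise. Four crossings produce such a circuit, so $z$ is bad with probability at most $4\eps_1$. The event depends only on $B_{11r}(rz)$. The circuits of two good sites that are nearest neighbours intersect, since their interiors overlap and neither can enclose the other.

Any $l$ sites include at least $l/45^2$ sites at mutual distances exceeding $22$. So all $l$ are bad with probability at most $(4\eps_1)^{l/45^2}$. Take $\eps_1$ small, and count the 8-connected bad paths across $B_{2m}\setminus B_m$ and the 8-connected bad circuits around $B_m$. It follows that with probability at least $1-Ce^{-m}$ there is a circuit of good sites in $B_{2m}$ that surrounds $B_m$ and belongs to an infinite connected set of good sites.

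Put $m=\lfloor\sqrt n/(6r)\rfloor$. We may assume $m\ge3$, so that $n\ge(18r)^2$. On the above event there is an infinite connected graph of $r$-black edges with a circuit around $0$ inside $B_{(2m+2)r}$. By Lemma \ref{basic}d) this graph is black at some time $\le2n$. Being infinite, it stays black. Since $|B_{(2m+2)r}|\le n$, the filling rule gives $0\in S_{2n}\omega$.
\end{proof}

\subsection{Long circuits acquire a large area}

For the rest of Section 4 fix $\delta>0$. Constants may depend on $\delta$ but on nothing else. We say that {\bf black crosses up to $R$} at $p$ if $h_r(p)\ge\delta$ for all scales $r\le R$. In that case crossings can be glued by Harris' inequality. A rectangle of width $r$ and length $O(r)$ has a lengthwise $r$-black crossing, and a square annulus of width $r$ and radius $O(r)$ has an $r$-black circuit, with probability bounded below.

The operators respond to area, not to length. A long black circuit could be thin, and then it would be whitened long before its interior is filled. We show that this is unlikely.

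\begin{lemma}\label{fat}
There are $\eta,c,r_0>0$ with the following property. Let black cross up to $R$, let $r$ be a scale with $r_0\le r\le R$, and put $\xi=\omega\cap(B_{20r}\setminus B_r)$. With probability at least $c$, some $S_t\xi$ has a black cluster of more than $\eta r^2$ pixels that contains a circuit surrounding $B_r$.
\end{lemma}
\begin{proof}
Let $O_t$ be the event that $S_t\xi$ has a black circuit in $B_{12r}$ surrounding $B_r$. With probability at least some $c_0>0$ there is an $r$-black circuit in $B_{12r}$ surrounding $B_{10r}$. The supports of its edges lie in $B_{20r}\setminus B_r$. So Lemma \ref{basic}d) gives $P_p(\bigcup_tO_t)\ge c_0$.

{\it Reduction to dyadic times.} Let $t$ be the first time at which $O_t$ holds. If $t=0$, then $O_2$ holds. Otherwise let step $t$ belong to round $j$. This step blackens a pixel of the circuit, and so merges a white cluster with a black one. Each of the two has at least $j$ pixels, so the circuit stays black through round $2j-1$. The interval $[j,2j-1]$ contains a power of two. In either case, then, $O_{2k}$ holds for a power of two $k$.

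If $O_{2k}$ holds for some $k>\eta r^2$, Lemma \ref{basic}b) provides the required cluster. It is therefore enough to prove
\begin{equation}\label{die}
P_p(O_{2k}\setminus O_{4k})\le Ce^{-cr/\sqrt k}\qquad(k\le r^2).
\end{equation}
Indeed, for small $\eta$ the sum of these bounds over the powers of two $k\le\eta r^2$ is below $c_0/2$.

If $2k\le r$, the event in (\ref{die}) is empty, since the circuit has more than $r$ pixels. So let $r/2<k\le r^2$ and $T=2k$. If $r_0$ is large, there is a scale $s$ with
\[
18s\le\sqrt k<36s.
\]

{\it Conditioning on the inside.} Call two pixels $*$-adjacent if they lie on a common face of the grid. The square $B_r$ is still white in $S_T\xi$. Let $E_H$ be the event that the maximal $*$-connected white set containing it is $H$. The event $O_T$ is covered by the disjoint events $E_H$ with $B_r\subseteq H\subseteq B_{12r-1}$. Fix such an $H$ for which $E_H$ is nonempty. By planar duality \cite[Chapter 2]{KestenBook}, the pixels outside $H$ that are $*$-adjacent to $H$ contain a circuit $\gamma$ of the grid surrounding $H$. Choose $\gamma$ as a function of $H$ alone. It lies in $B_{12r}$, and on $E_H$ it is black at time $T$.

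On $E_H$ the set $H$ is a union of white clusters of $S_T\xi$. If black pixels outside $H$ are added to $\xi$, giving $\xi'$, then $S_T\xi\subseteq S_T\xi'\subseteq H^c$ by (\ref{cut1}). Hence, given $\omega\cap H$, the event $E_H$ is increasing in the pixels outside $H$.

Obtain $\tilde\omega$ from $\omega$ by resampling the pixels of $H$ independently. Then $\tilde\omega$ has law $P_p$ and is independent of $\omega\cap H$. Conditioning on $\omega\cap H$ and using Harris' inequality, we get for every increasing event $D$
\begin{equation}\label{harris}
P(E_H,\ \tilde\omega\notin D)\le P_p(E_H)\,P_p(D^c).
\end{equation}
Moreover $\tilde\omega\cap B_{20r}\subseteq\xi\cup H$ and $2(18s)^2\le T$. So (\ref{cut2}) and Lemma \ref{basic}a) show that on $E_H$ the following holds.
\begin{itemize}
\item[$(\dagger)$] An edge of $B_{13r}$ that has no end in $H$ and is $s$-black for $\tilde\omega$ is flat in $S_T\xi$.
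\end{itemize}

{\it Attaching small squares to $\gamma$.} Consider the numbers $x_j=30sj$ in $[-r,r]$. There are at least $r/(30s)$ of them. Let $y_j$ be the greatest height of a pixel of $\gamma$ in the strip $|x-x_j|\le2s$, and put $u_j=(x_j,y_j+3s)$. Then $B_{2s}(u_j)$ lies in the exterior of $\gamma$, while $B_{3s}(u_j)$ meets $\gamma$.

Let $D_j$ be the event that $B_{5s}(u_j)$ contains a connected graph of $s$-black edges which includes an inner circuit, lying in $B_{2s}(u_j)$ and surrounding $B_{s-1}(u_j)$, and an outer circuit, surrounding $B_{3s}(u_j)$. The events $D_j$ are increasing, and their probabilities are bounded below. They are independent, since they depend on the disjoint squares $B_{13s}(u_j)$. If $D$ is the event that at least $2\cdot36^2$ of them occur, then
\[
P_p(D^c)\le Ce^{-cr/\sqrt k}.
\]

Suppose that $E_H$ holds and $\tilde\omega\in D_j$. The outer circuit meets $\gamma$, because $\gamma$ has pixels on both sides of it. Follow the graph from the inner circuit until it first meets $\gamma$. Neither this path nor the inner circuit enters the interior of $\gamma$, so both avoid $H$. By $(\dagger)$ they belong to the black cluster of $\gamma$ in $S_T\xi$. By the filling rule, so does $B_{s-1}(u_j)$, which has more than $k/36^2$ pixels.

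Thus if $E_H$ holds and $\tilde\omega\in D$, the cluster of $\gamma$ has more than $2k$ pixels, and $O_{4k}$ holds by Lemma \ref{basic}c). Summing (\ref{harris}) over $H$ gives (\ref{die}).
\end{proof}

\subsection{Shielded squares}

Let $Q$ be a square of $\ell\times\ell$ pixels and $a$ an odd number. Write $aQ$ for the concentric square of $a\ell\times a\ell$ pixels. Call $Q$ {\bf black-shielded} if
\[
Q\subseteq S_t\big(\omega\cap(aQ\setminus Q)\big)\quad\text{for some }t.
\]
This is an increasing event that depends only on the ring $aQ\setminus Q$, and $t\le2|aQ|$ by (\ref{box}). {\bf White-shielded} squares are defined dually. The next lemma fixes $a$.

\begin{lemma}\label{shield}
There are an odd number $a\ge3$ and $c_1>0$ such that, if black crosses up to $R$ and $a\ell\le R$, then $Q$ is black-shielded with probability at least $c_1$.
\end{lemma}
\begin{proof}
Assume $0\in Q$ and take a scale $s$ with $\ell\le s\le4\ell$, so that $Q\subseteq B_s$. Put $k=|B_{12s}|$ and $r=Ms$. Here $M\ge2$ is a fixed power of two, so large that $r\ge r_0$ and $\eta r^2\ge k$. With $a=400M+1$ we have $B_{50r}\subseteq aQ$ and $r\le R$. Consider three increasing events:
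\begin{itemize}
\item[(i)] there is an $s$-black circuit in $B_{12s}$ surrounding $B_{10s}$;
\item[(ii)] the event of Lemma \ref{fat} occurs around the centre $(30r,0)$;
\item[(iii)] there is an $s$-black left-right crossing of $[10s,30r]\times[0,s]$.
\end{itemize}
They occur together with probability bounded below. The supports in (i) and (iii) and the annulus in (ii) lie in $aQ\setminus Q$. The crossing joins the circuit of (i) to the cluster of (ii). So the three form a connected graph with more than $k$ pixels, each edge of which is black in some $S_t(\omega\cap(aQ\setminus Q))$. By Lemma \ref{basic}d) and c), the whole graph is black at some time $t\ge2k$. The filling rule makes $Q$ black at that time.
\end{proof}

Let $G_n$ be the event $0\in S_{2n}(\omega\cap B_{2\sqrt n})$. Clearly $P_p(G_n)\le\phi_n(p)$.

\begin{corollary}\label{both}
There is $c_2>0$ such that $P_p(G_n)\ge c_2$ whenever $n\ge4a^2$ and black crosses up to $\sqrt n$.
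\end{corollary}
\begin{proof}
Put $\ell=\lfloor\sqrt n/a\rfloor\ge2$. Cover the edges of $B_{\sqrt n}$ by a bounded number of $\ell\times\ell$ squares $Q\subseteq B_{\sqrt n}$. They satisfy $aQ\subseteq B_{2\sqrt n}$ and $|aQ|\le n$. By Harris' inequality all of them are black-shielded with probability bounded below. In that case Lemma \ref{basic}d) gives $B_{\sqrt n}\subseteq S_t(\omega\cap B_{2\sqrt n})$ for some $t\le2n$. As $|B_{\sqrt n}|>n$, this square stays black until time $2n$.
\end{proof}

The contents of a shielded square have no lasting effect, so they need not be looked at.

\begin{lemma}\label{alg}
There are $\alpha\in(0,\frac14]$ and $C$ with the following property. Let white cross up to $R$ at $p$, let $1\le k\le R^2$, and let $\Lambda$ be finite. Then $S_{2k}(\omega\cap\Lambda)$ is determined by a randomized algorithm that reads pixels of $\Lambda$ one at a time and, under $P_p$, reads any given pixel with probability at most $Ck^{-2\alpha}$.
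\end{lemma}
\begin{proof}
Suppose that $Q$ is white-shielded in a colouring $\xi$, and that $|aQ|\le k$. Then $K=S_t(\xi\cup Q)$ is disjoint from $Q$ for some $t\le2k$. Hence
\[
(\xi\cup Q)\cap K\ \subseteq\ \xi\setminus Q\ \subseteq\ \xi\ \subseteq\ \xi\cup Q.
\]
By (\ref{cut1}) the map $S_t$ sends both extreme sets to $K$. Therefore
\begin{equation}\label{erase}
S_{2k}(\xi\setminus Q)=S_{2k}\xi.
\end{equation}

Let $J\ge0$ be maximal with $a^{2J}\le k$. Tile the plane by squares of side $a^J$, using a uniformly random shift. Divide each square into $a^2$ equal subsquares, and so on down to single pixels. The algorithm works on a current colouring, initially $\omega\cap\Lambda$, and processes each square of side $a^J$ that meets $\Lambda$ as follows.

A single pixel is processed by reading it, if it lies in $\Lambda$. For a larger square, first process its $a^2-1$ outer subsquares. The current colouring is then known on them, so we know whether the central subsquare is white-shielded in it. If it is, paint that subsquare white without reading it. If it is not, process it.

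At the end the current colouring is known everywhere. By (\ref{erase}) its image under $S_{2k}$ is $S_{2k}(\omega\cap\Lambda)$.

Fix a pixel and let $Q_0\subset\cdots\subset Q_J$ be the squares containing it. The current colouring is always a subset of $\omega$, and being white-shielded is a decreasing event. So the pixel is not read if, for some $j$, the square $Q_{j-1}$ is central in $Q_j$ and white-shielded in $\omega$. Owing to the random shift, the squares $Q_{j-1}$ are central independently, each with probability $a^{-2}$. Given the shift, the shielding events concern the disjoint rings $Q_j\setminus Q_{j-1}$. By the dual of Lemma \ref{shield}, the pixel is read with probability at most $(1-c_1a^{-2})^J$. Since $a^{2J+2}>k$, this is at most $Ck^{-2\alpha}$ for small $\alpha>0$.
\end{proof}

Let $A$ be an increasing event depending on finitely many pixels, and put $f(p)=P_p(A)$ and $q=1-p$. Suppose that $A$ is determined by a randomized algorithm that under $P_p$ reads each pixel with probability at most $\rho$, and reads $N$ pixels on average. Then for $0<p<1$
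\begin{equation}\label{osss}
\frac{f(p)(1-f(p))}{\rho}\ \le\ f'(p)\ \le\ \sqrt{\frac{N}{pq}}.
\end{equation}
The first inequality is due to O'Donnell, Saks, Schramm and Servedio \cite{OSSS} and the second to O'Donnell and Servedio \cite{OS}. Both are combined here with Russo's formula.

\section{The distribution transfer of $C_n$ on the planar grids}

\subsection{The square grid}

On the square grid the input may have no long paths of either colour. We first show that the smoother creates them, and that it does so locally. Let $A_r$ be the event that some $S_t(\omega\cap B_{4r})$ has a black cluster of diameter at least $r$, and put $f_r(p)=P_p(A_r)$. Let $\ol A_r$ and $\ol f_r(p)$ be the duals. The polynomial $f_r$ increases from $0$ to $1$ on $[0,1]$, and $\ol f_r$ decreases from $1$ to $0$.

\begin{lemma}\label{dual}
For every scale $r$ and every $p$,
\[
(1-f_r(p))^{25}+(1-\ol f_r(p))^{25}\le1.
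\]
\end{lemma}
\begin{proof}
Colour $[0,9r)^2$ according to $P_p$ and extend periodically to a colouring $\omega$ of the plane. On each translate of $B_{4r}$ the pixels are still independent.

At time $2r^2$ all clusters have diameter at least $r$, by Lemma \ref{basic}b). Let $t$ be the first time at which some cluster does, and suppose that this cluster is black. It contains a path $\pi$ of diameter at least $r$ lying in some $B_r(i)$. By periodicity we may take $i\in[0,9r)^2$. We claim that
\begin{equation}\label{local}
\pi\subseteq S_t(\omega\cap B_{3r}(i)).
\end{equation}
This is clear if $t=0$. Otherwise all clusters of $S_{t-1}\omega$ have diameter less than $r$. Let $K$ be the union of the black ones that meet $B_{2r}(i)$. Then $K\subseteq B_{3r}(i)$, and $S_{t-1}(\omega\cap K)=K$ by (\ref{cut1}). The colourings $K$ and $S_{t-1}\omega$ agree on $B_{2r}(i)$. This square contains every cluster that meets $\pi$, together with its neighbouring pixels. So step $t$ acts alike on $\pi$ in both colourings, and (\ref{local}) follows by monotonicity.

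Now $B_{3r}(i)\subseteq B_{4r}(z)$ for one of the 25 points $z\in\{r,3r,\dots,9r\}^2$. Hence one of the 25 corresponding translates of $A_r$ occurs. If the first large cluster is white, one of the translates of $\ol A_r$ occurs. Thus the events ``no translate of $A_r$ occurs'' and ``no translate of $\ol A_r$ occurs'' are disjoint. By Harris' inequality their probabilities are at least $(1-f_r)^{25}$ and $(1-\ol f_r)^{25}$.
\end{proof}

We need the following theorem of K\"ohler-Schindler and Tassion \cite[Theorem 1]{KST}. Consider a random set of edges of the square grid that is positively associated and invariant under the symmetries of $\Z^2$. Let $\mathcal C(m,m')$ be the event that it crosses $[-m,m]\times[-m',m']$ from left to right. There is an increasing homeomorphism $\psi$ of $[0,1]$, the same for all such random sets, with
\[
P(\mathcal C(16m,m))\ge\psi\big(P(\mathcal C(m,16m))\big)\qquad(m\ge1).
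\]

\begin{lemma}\label{rsw}
There is an increasing homeomorphism $g$ of $[0,1]$ such that $h_r(p)\ge g(f_r(p))$ for every scale $r$ and every $p$.
\end{lemma}
\begin{proof}
The set of $r$-black edges is invariant in law. Being an increasing function of $\omega$, it is positively associated. On $A_r$ the cluster in question lies in $B_{4r}$, by (\ref{box}). Its edges are $r$-black, because their supports contain $B_{4r}$. Cut $B_{4r}$ into 16 vertical strips of width $r/2$, and likewise into 16 horizontal ones. The cluster crosses one of these 32 strips in the short direction. With $m=r/4$, Harris' inequality gives
\[
P(\mathcal C(m,16m))\ge1-(1-f_r)^{1/32}.
\]
Since $h_r\ge P(\mathcal C(16m,m))$, we can take $g(x)=\psi(1-(1-x)^{1/32})$.
\end{proof}

\begin{theorem}\label{main}
On the square grid there are $p_*\in[\frac12,p_c]$ and $\alpha,c,C>0$ such that for all $n\ge1$:
\begin{itemize}
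\item[a)] $\phi_{C_n}(p)\le C\exp\big(-c\sqrt n\,(p_*-p)^{1/(2\alpha)}\big)$ if $p<p_*$;
\item[b)] $1-\phi_{C_n}(p)\le C\exp\big(-c\sqrt n\,(p-p_*)^{1/(2\alpha)}\big)$ if $p>p_*$;
\item[c)] $c\le\phi_{C_n}(p)\le1-c$ if $|p-p_*|\le cn^{-1/2+\alpha}$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $\eps_0\in(0,1)$ with $g(1-\eps_0)\ge1-\eps_1$. For a scale $R$ put
\begin{align*}
b_R&=\max\{p:\ f_r(p)\le1-\eps_0\text{ for all scales }r\le R\},\\
w_R&=\min\{p:\ \ol f_r(p)\le1-\eps_0\text{ for all scales }r\le R\}.
\end{align*}
Lemmas \ref{super} and \ref{rsw} and their duals give
\begin{equation}\label{outside}
\phi_n(p)\le Ce^{-c\sqrt n/R}\quad(p<w_R),\qquad 1-\phi_n(p)\le Ce^{-c\sqrt n/R}\quad(p>b_R).
\end{equation}
The two bounds are incompatible for large $n$, so $w_R\le b_R$. The intervals $I_R=[w_R,b_R]$ lie in $(0,1)$ and decrease with $R$.

Let $p\in I_R$ and let $r\le R$ be a scale. Both $f_r(p)$ and $\ol f_r(p)$ are at most $1-\eps_0$. By Lemma \ref{dual} both are therefore at least
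\[
\eps_2=1-(1-\eps_0^{25})^{1/25}>0.
\]
By Lemma \ref{rsw}, both colours cross up to $R$ at $p$, with the absolute constant $\delta=g(\eps_2)$. We apply Section 4 with this $\delta$.

A black cluster of diameter at least $R$ has more than $R$ pixels. If it is present before time $2R$, it is still black at time $2R$. So $A_R$ is determined by $S_{2R}(\omega\cap B_{4R})$. Lemma \ref{alg} with $k=R$ and the first inequality in (\ref{osss}) give $f_R'\ge cR^{2\alpha}$ throughout $I_R$. Integrating over $I_R$, we obtain
\[
b_R-w_R\le C_0R^{-2\alpha}.
\]
Hence the intervals $I_R$ have a single common point $p_*$. Given $p\ne p_*$, let $R$ be the least scale with $C_0R^{-2\alpha}<|p-p_*|$. Then $p\notin I_R$ and $R\le C|p-p_*|^{-1/(2\alpha)}$. So a) and b) follow from (\ref{outside}).

At $p_*$ both colours cross at all scales. Corollary \ref{both} gives $P_{p_*}(G_n)\ge c_2$ for $n\ge4a^2$. By monotonicity, white crosses at all scales for every $p\le p_*$. For such $p$, Lemma \ref{alg} with $k=n$ determines $G_n$ by reading at most $Cn^{1-2\alpha}$ pixels on average. The second inequality in (\ref{osss}) yields
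\[
\frac{d}{dp}P_p(G_n)\le Cn^{1/2-\alpha}\qquad(p_*/2\le p\le p_*).
\]
For small $c$ it follows that $\phi_n(p)\ge P_p(G_n)\ge c_2/2$ whenever $p\ge p_*-cn^{-1/2+\alpha}$. Together with the dual bound this proves c) for $n\ge4a^2$. The finitely many smaller $n$ are covered by decreasing $c$, since $0<\phi_n<1$ on $(0,1)$.

Finally, $p_*\le p_c$ by a) and (\ref{theta}). From $U_kL_k\le L_kU_k$ \cite[Section 4]{AP} we get $F_n\le C_n$, and hence $\phi_n(p)\le\phi_{F_n}(p)=1-\phi_n(1-p)$. Thus $\phi_n(\frac12)\le\frac12$, and b) gives $p_*\ge\frac12$.
\end{proof}

\begin{corollary}\label{cor}
Let the $X_i$ be independent and identically distributed on the square grid.
\begin{itemize}
\item[a)] Suppose that $F_X(y)<p_*$ for $y<y_*$ and $F_X(y)>p_*$ for $y>y_*$. Then almost surely $(C_nX)_i\to y_*$ for every pixel $i$.
\item[b)] If the $X_i$ are uniform on $[0,1]$, then $cn^{-1/2+\alpha}\le\sigma_n\le Cn^{-\alpha}$.
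\end{itemize}
\end{corollary}
\begin{proof}
For fixed $p\ne p_*$ the bounds in Theorem \ref{main}a), b) are summable in $n$. So a) follows from the Borel--Cantelli lemma. In b) the variable $Y=(C_nX)_0$ has distribution function $\phi_n$. The same bounds read
\[
P(|Y-p_*|>xn^{-\alpha})\le C\exp(-cx^{1/(2\alpha)}),
\]
whence $E(Y-p_*)^2\le Cn^{-2\alpha}$. By Theorem \ref{main}c), each of the events $Y\le p_*-cn^{-1/2+\alpha}$ and $Y>p_*+cn^{-1/2+\alpha}$ has probability at least $c$. This gives the lower bound.
\end{proof}

Part a) needs no moment assumption on the noise. The same statements hold for $F_n$, with $1-p_*$ in place of $p_*$.

\subsection{The hexagonal grid}

Here $p_c=\frac12$, and the input already supplies the crossings. We use the following facts about site percolation on the triangular lattice. They go back to Kesten \cite{Kesten} and to Smirnov and Werner \cite{SW}; see \cite{Nolin} for a full account. For $p\ne\frac12$ near $\frac12$ there is a correlation length $\lambda(p)=\lambda(1-p)$ such that, with absolute constants $\delta,c,C>0$:
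\begin{itemize}
\item[(i)] for $r<\lambda(p)$, each colour crosses $[0,4r]\times[0,r]$ lengthwise with probability at least $\delta$;
\item[(ii)] for all $r$, the more likely colour does so with probability at least $1-Ce^{-cr/\lambda(p)}$;
\item[(iii)] $\lambda(p)=|p-\frac12|^{-4/3+o(1)}$ as $p\to\frac12$.
\end{itemize}

\begin{theorem}\label{hex}
On the hexagonal grid there is $c>0$ such that for every $\eps\in(0,\frac38)$ and all sufficiently large $n$:
\begin{itemize}
\item[a)] $\phi_{C_n}(\frac12-n^{-3/8+\eps})\le\exp(-n^\eps)$ and $1-\phi_{C_n}(\frac12+n^{-3/8+\eps})\le\exp(-n^\eps)$;
\item[b)] $c\le\phi_{C_n}(p)\le1-c$ if $|p-\frac12|\le n^{-3/8-\eps}$.
\end{itemize}
In particular $\sigma_n=n^{-3/8+o(1)}$ for uniform noise.
\end{theorem}
\begin{proof}
An edge that is black in the input is $r$-black for every $r$. Let $p>\frac12$ be near $\frac12$. By (ii) there is a scale $r\le C\lambda(p)$ with $h_r(p)\ge1-\eps_1$. Lemma \ref{super} gives
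\[
1-\phi_n(p)\le Ce^{-c\sqrt n/\lambda(p)}.
\]
At $p=\frac12+n^{-3/8+\eps}$ we have $\sqrt n/\lambda(p)=n^{4\eps/3+o(1)}$ by (iii). This and its dual prove a).

At $p=\frac12\pm n^{-3/8-\eps}$ we have $\lambda(p)>\sqrt n$ for large $n$. By (i) both colours cross up to $\sqrt n$. Corollary \ref{both} and its dual give b) at these two points, and monotonicity gives it between them. The statement on $\sigma_n$ follows from a) and b) as in Corollary \ref{cor}.
\end{proof}

\section{Conclusion}

One aim of \cite{ABRW} was to measure $LULU$-smoothers against the median. For images with independent, identically distributed pixels, the comparison depends on the grid. With 4 or 6 neighbours $C_n$ removes uniform noise at a polynomial rate, which is slower than that of the median, and its order of robustness is of size $\sqrt n$. With 8 neighbours, or in three or more dimensions, no choice of $LULU$-operators brings the standard deviation of uniform noise down to zero.

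The recolouring process has relatives outside signal processing. On the line, removal of the shortest domains is the coarsening model treated by Bray and Derrida \cite{BD} by scaling arguments. The question of which colour wins there is studied in \cite{BBLN}. In the plane the closest model we know is agglomerative percolation, in which a randomly chosen cluster is merged with all its neighbours. Simulations \cite{LPG} indicate that it behaves like ordinary percolation on the triangular lattice but not on the square lattice. For this reason we do not presume that the exponent $3/8$ carries over to the square grid.

Several ingredients of the proofs have precedents. Stopping at the first large cluster in Lemma \ref{dual} follows an idea of Aizenman and Lebowitz \cite{AL} from bootstrap percolation. Algorithms that read few pixels were used to prove sharp percolation thresholds in \cite{DRT}, and for majority dynamics at a fixed time in \cite{AB}. In our problem the time grows with the scale, and the process responds to areas. Lemmas \ref{fat}, \ref{alg} and \ref{dual} are what make the method apply.

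We have not determined the value of $p_*$, nor whether it exceeds $\frac12$. We have also not shown that $\log\sigma_n/\log n$ converges on the square grid. By Corollary \ref{cor}, all its limit points lie strictly between $-\frac12$ and $0$.

\end{document}
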